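# Low Complexity Tests That Outperform Exhaustive Search in Statistical Sequence Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical sequence matching asks which sequences in two databases share an unknown generating distribution. For fixed-length tests with a known number of matches, the benchmark mismatch exponent is that of exhaustive search over all matchings, and a recent low complexity test of Zhou gives up part of it. We construct a polynomial-time test that exceeds this benchmark. For discrete sequences, its exponent is never smaller than that of exhaustive search. On an open set of distributions it is larger by a factor of at least $\frac1{20}\sqrt{\alpha/\beta}$, where $\alpha/\beta$ is the ratio of the sequence lengths in the two databases. Under a regularity condition, the improvement is strict for generic distributions. For continuous sequences, the test runs in time linear in the sequence length, and its exponent is at least eight times the existing guarantee for exhaustive search. A converse identifies distributions at which no test can improve on exhaustive search without losing elsewhere.

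**Index Terms.** Classification, Error exponent, Generalized likelihood ratio test, Admissibility, Bipartite matching.

## I. Introduction

In statistical sequence matching, introduced by Unnikrishnan [2], two databases of i.i.d. sequences are observed and all generating distributions are unknown. The goal is to find the pairs of sequences, one from each database, that come from a common distribution. We study fixed-length tests that know the number $K$ of such pairs. Their performance is measured by the mismatch exponent, the exponential decay rate of the error probability.

For discrete sequences, the standard rule minimizes a sum of generalized Jensen–Shannon (GJS) divergences over all matchings. This is the generalized likelihood ratio test (GLRT), which we call exhaustive search as in [1]. Its exponent was bounded in [4, Theorem 2]. For continuous sequences, Zhou *et al.* analyzed an exhaustive search based on the maximum mean discrepancy (MMD), whose guarantee is reported in [1, Section III-B].

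Zhou [1, Theorem 1] reduced the computation by selecting the $K$ pairs with the smallest scores, at the price of generally smaller exponents. For discrete sequences this price was already avoidable in polynomial time, since the GLRT is a minimum-weight matching problem [2, Section V]. We ask whether a polynomial-time test can do *better* than exhaustive search while doing worse nowhere, and we show that it can.

### A. Main Contributions

Our test finds the two matchings with the smallest scores and holds a runoff between them. We prove four results.

1. On discrete and continuous alphabets alike, the test attains the GJS exponent of exhaustive search. For continuous sequences, this is at least eight times the MMD guarantees in [1], and the ratio is unbounded (Theorem 1).
2. For discrete sequences, the test can exceed the true exponent of exhaustive search by an arbitrarily large factor (Theorem 2).
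3. The improvement is strict for generic regular distributions, including Gaussian examples (Theorem 3).
4. When both databases contain unmatched sequences, no test improves on exhaustive search everywhere (Theorem 4).

### B. Related Studies

With a reject option, thresholded GJS tests are optimal in the generalized Neyman–Pearson sense [2], [3], [5]. The optimal sequential exponent for discrete sequences was found in [4]. Neither result covers fixed-length tests that must output a matching.

The optimality of the GLRT in other models is studied in [6], [7]. The closest precedent for our goal is the work of Erez and Feder [8], who improved the GLRT uniformly for unknown linear Gaussian channels.

Several of our tools are borrowed. Moves that preserve pooled counts come from exact conditional testing [9]. Refining partitions go back at least to Tusnády [10], and Ramdas [11] recently used them for two-sample betting. The second-best matching is found as in [2], [12], after a standard pruning step. The Schwarzian derivative argument comes from one-dimensional dynamics [13].

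### C. Organization for Rest of the Paper

Section II states the model. Section III presents the test and the theorems, Section IV proves them, and Section V concludes.

## II. Problem Formulation

### Notation

Logarithms are natural, $D$ is the KL divergence, and $\|\cdot\|$ is the $L^1$ norm of a signed measure. Convergence of distributions refers to this norm. For a distribution $Q$ and a function $h$, we write $Q(h)=\int h\,dQ$, and $hQ$ is the measure with density $h$ with respect to $Q$.

### A. System Model

The alphabet $\mathcal X$ is finite or is a standard Borel space such as $\mathbb R$. The databases contain $M_1$ and $M_2$ sequences, where $M_1\ge M_2\ge K\ge1$ and $M_1\ge2$. Index all sequences by vertices $v$, and set $w_v=\alpha$ in the first database and $w_v=\beta$ in the second. The sequences are independent, and sequence $v$ consists of $\lceil w_vN\rceil$ i.i.d. samples from $P_v$. Put
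$$a=\frac{\alpha}{\alpha+\beta},\qquad b=\frac{\beta}{\alpha+\beta},\qquad c=\frac{\alpha\beta}{\alpha+\beta}.$$

An edge $(u,v)$ joins a vertex $u$ of the first database to a vertex $v$ of the second. A $K$-match is a set of $K$ disjoint edges. For a $K$-match $A$, let $\mathcal P_A$ consist of the tuples $P=(P_v)$ in which two distinct vertices have the same distribution exactly when they form an edge of $A$.

### B. Performance Metric

For $P\in\mathcal P_A$, the mismatch exponent of a fixed-length test $\Phi$ is
$$E(\Phi|P)=\liminf_{N\to\infty}-\frac1N\log\mathbb P_P\{\Phi\ne A\}.$$
For tuples, define $d(\Omega\|P)=\sum_vw_vD(\Omega_v\|P_v)$.

We use the usual change of measure on finite alphabets, which follows from the law of large numbers for the log-likelihood ratio. If $d(\Omega\|P)<\infty$, then along any infinite set of $N$,
$$\mathbb P_\Omega(\mathcal E_N)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P_P(\mathcal E_N)\ge e^{-Nd(\Omega\|P)-o(N)}.\tag{1}$$

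## III. Main Results

### A. Scoring Functions

#### 1) GJS Divergence

Let $\mathrm{GJS}(U,W)=\alpha D(U\|V)+\beta D(W\|V)$, where $V=aU+bW$. The pooled tuple $\Omega^A$ is obtained by replacing both $\Omega_u$ and $\Omega_v$ with $a\Omega_u+b\Omega_v$ for each $(u,v)\in A$. The score of $A$ is
$$G_A(\Omega)=\sum_{(u,v)\in A}\mathrm{GJS}(\Omega_u,\Omega_v)=d(\Omega\|\Omega^A).$$
Whenever $P_u=P_v$ on all edges of $A$,
$$d(\Omega\|P)=G_A(\Omega)+d(\Omega^A\|P).\tag{2}$$

The function $G_A$ is convex, bounded and uniformly continuous. For the last property, note that the GJS integrand is a continuous, positively homogeneous function of the two densities $(p,q)$. For each $\epsilon>0$ it is therefore within $\epsilon(p+q)$ of a Lipschitz function.

#### 2) Exchanges and Fragility

Let $h=(h_1,h_2)$ be a pair of functions $\mathcal X\to[0,1]$. The *exchange* by $h$ on an edge $(u,v)$ replaces $(\Omega_u,\Omega_v)$ with
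$$(\Omega_u-b\delta,\ \Omega_v+a\delta),\qquad\delta=\Omega_v(h_2)\,h_1\Omega_u-\Omega_u(h_1)\,h_2\Omega_v.\tag{3}$$
These are again probability distributions, and their pooled distribution is unchanged.

Fix nested finite partitions $\mathcal Q_N$ that generate the $\sigma$-field and have $L_N=o(N/\log N)$ cells. For finite $\mathcal X$, use singletons. For $\mathbb R$, one can use about $\sqrt N$ dyadic intervals in $\arctan x$.

List all pairs $h$ of rational-valued functions into $[0,1]$ that are constant on the cells of some $\mathcal Q_n$, starting with $(0,0)$. Let $J_N\ge1$ increase to infinity arbitrarily slowly. Let $\mathcal H_N$ contain those among the first $J_N$ pairs that are constant on the cells of $\mathcal Q_N$.

The *fragility* of $A$ against another $K$-match $B$ is
$$R_N(A,B;\Omega)=\max_{\Omega'}\ \min\big\{G_A(\Omega)-G_A(\Omega'),\ G_A(\Omega')-G_B(\Omega')\big\},\tag{4}$$
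where $\Omega'$ ranges over the exchanges of $\Omega$ by some $h\in\mathcal H_N$ on one edge of $A\setminus B$. Choosing $h=(0,0)$ gives
$$R_N(A,B;\Omega)\ge\min\{0,\ G_A(\Omega)-G_B(\Omega)\}.\tag{5}$$

### B. Fixed-Length Test

#### 1) Test Design and Asymptotic Intuition

**Algorithm 1** (Runoff test $\Phi_{\rm r}$).

1. Compute the tuple $T$ of empirical distributions on the cells of $\mathcal Q_N$.
2. Find the two $K$-matches $B_1,B_2$ with the smallest scores, ordered so that $G_{B_1}(T)\le G_{B_2}(T)$.
3. Return $B_2$ if $R_N(B_1,B_2;T)>R_N(B_2,B_1;T)$. Otherwise return $B_1$.

On a finite alphabet, exhaustive search $\Phi_{\rm ex}$ returns $B_1$, up to the rounding of sample sizes in the weights.

Suppose that $A$ has nonnegative fragility. By (2), some rearrangement of the data is then at least as likely, on the exponential scale, under *every* $P\in\mathcal P_A$, and $A$ does not win the score comparison there. Rejecting $A$ thus costs nothing relative to exhaustive search. On some data both finalists can be rejected at no cost, and the runoff uses this freedom.

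#### 2) Theoretical Benchmarks and Discussions

Fix $P\in\mathcal P_A$ and write $\Gamma_B=G_B-G_A$. Define
$$F_{A,B}(P)=\lim_{\epsilon\downarrow0}\ \inf\{d(\Omega\|P):\Gamma_B(\Omega)\le\epsilon\},\qquad F_A(P)=\min_{B\ne A}F_{A,B}(P).$$
On a finite alphabet, compactness allows $\epsilon=0$. Thus $F_A$ is the exhaustive search exponent of [4, Theorem 2], which states that $E(\Phi_{\rm ex}|P)\ge F_A(P)$.

For continuous sequences and a characteristic kernel with values in $[0,\Theta]$, the exhaustive search guarantee reported in [1] is
$$F^{\rm c}_A(P)=\frac{\min\{\alpha,\beta\}\Lambda^2}{128\Theta^2},\qquad\Lambda=\min_{B\ne A}\max_{(u,v)\in B\setminus A}\mathrm{MMD}^2(P_u,P_v).$$
Let $\rho(U,W)=\arccos\int\sqrt{dU\,dW}$ denote the Hellinger angle.

**Theorem 1.** *Counting one operation per cell lookup, Algorithm 1 takes*
$$O\big((M_1+M_2)N+(M_1M_2+KJ_N)L_N+K^3\log(2K)\big)$$
*operations. For every alphabet, every $A$ and every $P\in\mathcal P_A$,*
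$$E(\Phi_{\rm r}|P)\ \ge\ F_A(P)\ \ge\ \frac c2\min_{B\ne A}\sum_{(u,v)\in B\setminus A}\rho(P_u,P_v)^2\ >\ 0.$$
*For continuous sequences and every kernel as above,*
$$F_A(P)\ge\frac{16\Theta}{\Lambda}F^{\rm c}_A(P)\ge8F^{\rm c}_A(P).$$

The proof is in Section IV-A.

The low complexity exponents in [1, Eqs. (28) and (22)] are shown there to be at most $F_A$ and $F^{\rm c}_A$, respectively. Theorem 1 therefore improves both parts of [1, Theorem 1]. The dependence on $M_1M_2$ remains linear, and the $N^2$ kernel evaluations per MMD score are avoided.

*Remark.* The discrete exponent has a second expression, [1, Eq. (21)], which treats the two compared pairs as disjoint even when they share a sequence. No test attains that expression in general, so we compare with [1, Eq. (28)]. Indeed, take $\alpha=\beta=1$, $M_1=2$, $M_2=K=1$, and the Bernoulli tuples with parameters
$$(\tfrac12-\epsilon,\ \tfrac12+2\epsilon;\ \tfrac12-\epsilon)\quad\text{and}\quad(\tfrac12-2\epsilon,\ \tfrac12+\epsilon;\ \tfrac12+\epsilon).$$
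By (2) and (9) below, that expression is at least $4.5\epsilon^2$ for both tuples. Applying (1) at their midpoint shows that every test has exponent at most $3\epsilon^2+o(\epsilon^2)$ for one of them.

The next theorem compares our test with the actual performance of exhaustive search.

**Theorem 2.** *Let $3\le|\mathcal X|<\infty$, $M_1>K$ and $\alpha\ge\beta$. For every $A$, there is a nonempty open subset of $\mathcal P_A$ on which*
$$E(\Phi_{\rm r}|P)\ge\frac1{20}\sqrt{\frac\alpha\beta}\;E(\Phi_{\rm ex}|P).$$

The proof is in Section IV-B.

Theorem 2 is informative when the lengths are very unequal, but strict improvement does not require this. For $s\in[0,1]$, use (2) to write
$$\mathcal L_s(\Omega):=d(\Omega\|P)+s\Gamma_B(\Omega)=(1-s)d(\Omega\|P)+s\,d(\Omega^A\|P)+sG_B(\Omega),\tag{6}$$
and put $\psi_B(s)=\inf_\Omega\mathcal L_s(\Omega)$. Call $P$ *regular* if:

- its distributions are mutually absolutely continuous;
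- a unique $B$, called the *dominant alternative*, minimizes $F_{A,B}(P)$;
- the Lagrange dual $\psi_B$ attains its maximum over $[0,1]$ at some $s<1$.

Call $B$ a *substitution* if it replaces one endpoint of one edge of $A$ by an unmatched vertex. Call it a *transposition* if it swaps the partners of two edges of $A$. Each involves exactly two distinct generating distributions.

**Theorem 3.** *The strict inequality $E(\Phi_{\rm r}|P)>F_A(P)$ holds:*

1. *for every regular $P$, on any alphabet, whose dominant alternative is a substitution or a transposition, unless the likelihood ratio of the two distributions involved takes at most three values almost surely;*
2. *for Lebesgue-almost every regular $P\in\mathcal P_A$, if $9\le|\mathcal X|<\infty$.*

*On a finite alphabet, these tuples also satisfy $E(\Phi_{\rm ex}|P)=F_A(P)$.*

The proof is in Section IV-C. There we also show that, on finite alphabets, the regular tuples contain a nonempty open set whenever $M_1>K$, or $K\ge2$ and $\alpha\ne\beta$. Part 1 also covers unit-variance Gaussians when one unmatched mean is sufficiently close to a matched one.

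Some restriction in Theorem 3 is necessary.

**Theorem 4.** *Let $2\le|\mathcal X|<\infty$ and $K<M_2$. For every $A$, there is a nonempty open set $\mathcal U\subset\mathcal P_A$ with the following property. If a fixed-length test $\Phi$ satisfies $E(\Phi|P')\ge F_B(P')$ for all $B$ and all $P'\in\mathcal P_B$, then $E(\Phi|P)=F_A(P)$ for all $P\in\mathcal U$.*

The proof is in Section IV-D.

## IV. Proofs

Throughout, $\mu$ is the average of the $P_v$, and $p_v=dP_v/d\mu$.

### A. Proof of Theorem 1 (Complexity and Uniform Guarantee)

#### 1) Running Time

The types and edge scores cost $O((M_1+M_2)N+M_1M_2L_N)$. An exchange changes at most three relevant edge scores, so Step 3 costs $O(KJ_NL_N)$.

For Step 2, break ties by an infinitesimal perturbation of the edge scores. Using linear-time selection, prune the graph in three rounds:

1. Keep the $K+1$ lightest edges at each vertex of the first database.
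2. Among the survivors, do the same for the second database.
3. Keep the $2K^2$ lightest surviving edges.

Suppose a $K$-match contains an edge discarded in some round. Its other edges block at most $K-1$ of the lighter retained edges at that vertex in the first two rounds. In the third round they block at most $2(K-1)(K+1)=2K^2-2$ retained edges. In each case two lighter $K$-matches exist, so $B_1$ and $B_2$ survive.

Successive shortest paths find $B_1$ with $K$ runs of Dijkstra's algorithm. For each edge of $B_1$, one more run in the residual graph finds the best $K$-match avoiding it. The best of these is $B_2$. Each run costs $O(K^2\log(2K))$.

#### 2) Mismatch Exponent

**Lemma 1.** *Suppose $E:=E(\Phi_{\rm r}|P)<\infty$. For infinitely many $N$, there are types $T^N$ on which $\Phi_{\rm r}$ errs and tuples $\Omega^N$ on $\mathcal X$ such that $\limsup d(\Omega^N\|P)\le E$. Moreover, each of the functions $G_B$ and $R_N(B,C;\cdot)$ differs by $o(1)$ between $T^N$ and $\Omega^N$.*

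*Proof.* Let $P^{(N)}$ be $P$ restricted to $\mathcal Q_N$. There are $e^{o(N)}$ tuples of types, and each has probability at most $e^{-Nd(T\|P^{(N)})}$. This gives erring types with $\limsup d(T^N\|P^{(N)})\le E$. Define
$$\Omega^N_v=\sum_{I\in\mathcal Q_N}T^N_v(I)P_v(\cdot|I),\qquad\bar\Omega^N_v=\sum_{I\in\mathcal Q_N}T^N_v(I)\mu(\cdot|I).$$
Then $d(\Omega^N\|P)=d(T^N\|P^{(N)})$. All scores and fragilities agree at $T^N$ and $\bar\Omega^N$. Scores are uniformly continuous and exchanges are Lipschitz uniformly in $h$, so it suffices to show that $\|\Omega^N_v-\bar\Omega^N_v\|\to0$.

Put $\epsilon_I=\|P_v(\cdot|I)-\mu(\cdot|I)\|\le2$. Martingale convergence gives
$$\eta_N:=\sum_IP_v(I)\epsilon_I=\big\|p_v-\mathsf E_\mu[p_v|\mathcal Q_N]\big\|_{L^1(\mu)}\to0.$$
For $t>0$, the variational formula for KL divergence yields
$$\|\Omega^N_v-\bar\Omega^N_v\|=\sum_IT^N_v(I)\epsilon_I\le\frac{D(T^N_v\|P^{(N)}_v)+\log(1+e^{2t}\eta_N)}{t}.$$
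Let $N\to\infty$ and then $t\to\infty$. ∎

For these tuples, any $C\ne A$ and any $r\ge0$,
$$\limsup_NR_N(A,C;\Omega^N)\ge r\quad\Longrightarrow\quad E\ge F_{A,C}(P)+r.\tag{7}$$
Indeed, along a subsequence the maximizer $\Omega'$ in (4) satisfies $\Gamma_C(\Omega')\le o(1)$. By (2), it also satisfies $d(\Omega^N\|P)\ge d(\Omega'\|P)+r-o(1)$.

Now consider an erring type $T$. If $B_1\ne A$, then $R_N(A,B_1;T)\ge0$ by (5). If $B_1=A$, then $R_N(A,B_2;T)>R_N(B_2,A;T)\ge0$. Hence (7) applies with $r=0$ to some $C$, and $E\ge F_A(P)$.

#### 3) Explicit Bounds

Define
$$\varphi(Q,Q')=\inf_{U,W}\big\{\alpha D(U\|Q)+\beta D(W\|Q')+\mathrm{GJS}(U,W)\big\}.\tag{8}$$
Jensen's inequality gives
$$D(U\|Q)+D(U\|V)\ge-2\log\cos\rho(Q,V)\ge\rho(Q,V)^2.$$
Apply this to $(U,Q)$ and $(W,Q')$ with $V=aU+bW$, and use the triangle inequality for $\rho$. Together with $\|Q-Q'\|\le2\sin\rho(Q,Q')$, this gives
$$\varphi(Q,Q')\ge c\,\rho(Q,Q')^2\ge\tfrac c4\|Q-Q'\|^2.\tag{9}$$

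By definition, $F_{A,B}\ge\psi_B(s)$ for every $s$. By (6), $\mathcal L_{1/2}\ge\frac12(d+G_B)$. The edges of $B$ are disjoint, so
$$F_{A,B}(P)\ge\psi_B(\tfrac12)\ge\frac c2\sum_{(u,v)\in B\setminus A}\rho(P_u,P_v)^2>0.\tag{10}$$

Finally, splitting $Q-Q'$ into positive and negative parts gives $\mathrm{MMD}^2(Q,Q')\le\frac\Theta2\|Q-Q'\|^2$. Hence $\Lambda\le2\Theta$, and
$$F_A(P)\ge\frac{c\Lambda}{4\Theta}\ge\frac{\min\{\alpha,\beta\}\Lambda}{8\Theta}=\frac{16\Theta}{\Lambda}F^{\rm c}_A(P).\qquad∎$$

### B. Proof of Theorem 2 (Unbounded Gain)

Choose $(u,v)\in A$ and an unmatched vertex $u'$ of the first database. Let $B$ substitute $u'$ for $u$. On letters $1,2,3$, set
$$P_u=P_v=(\tfrac12,\tfrac12,0),\qquad P_{u'}=(\tfrac{1-\lambda}2,\tfrac{1-\lambda}2,\lambda).$$
The remaining distributions are fixed and differ from $P_u$. In this proof, $o(1)$ refers to $\lambda\to0$ with $\alpha,\beta$ fixed.

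#### 1) Local Coordinates

Consider tuples with $d(\Omega\|P)=O(\lambda)$. For $x\in\{u,u',v\}$, put $r_x=(\Omega_x(1)-\Omega_x(2))/\sqrt\lambda$. Also put
$$\sigma=r_v-r_u,\qquad\tau=r_v-r_{u'},\qquad\Delta=\sigma-\tau,\qquad y=\frac{\Omega_{u'}(3)}\lambda,\qquad\ell=\frac{2y\log(1/a)}b.$$
Since $b\le\frac12$, we have $2y\le\ell\le4y\log2$. Uniformly over bounded coordinates, Taylor expansion gives
$$\mathrm{GJS}(\Omega_u,\Omega_v)=\tfrac{c\lambda}2\big(\sigma^2+o(1)\big),\qquad\mathrm{GJS}(\Omega_{u'},\Omega_v)=\tfrac{c\lambda}2\big(\tau^2+\ell+o(1)\big).\tag{11}$$
The term $\ell$ is the exact contribution of letter 3.

#### 2) Exhaustive Search

Take $y=1$ and $r_{u'}=-r_u=r$, where $rr_v=0.695$ and $\beta r_v^2=2\alpha r^2$. Leave the other distributions equal to those of $P$. Then $\sigma^2-\tau^2=2.78>4\log2\ge\ell$, so $\Gamma_B(\Omega)<0$ for small $\lambda$. By (1),
$$E(\Phi_{\rm ex}|P)\le d(\Omega\|P)=\lambda\big(0.695\sqrt{2\alpha\beta}+o(1)\big)<\lambda\sqrt{\alpha\beta}.\tag{12}$$

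#### 3) Runoff Test

Let $\mathcal S=\{\Omega:d(\Omega\|P)\le\alpha\lambda/20\}$. On $\mathcal S$, both $G_A$ and $G_B$ are $O(\lambda)$, while every other score is bounded away from zero. Thus $A$ and $B$ are the finalists.

On $\mathcal S$, Pinsker's inequality gives $\alpha(r_u^2+r_{u'}^2)+\beta r_v^2\le\alpha/10$. Letter 3 gives $y\log y-y+1\le1/20$, so $0.7\le y\le1.4$. Therefore
$$\Delta^2\le0.2,\qquad b\sigma^2\le0.1,\qquad b\tau^2\le0.1,\qquad\ell\ge1.4.\tag{13}$$

Let $R_\infty$ denote (4) with all pairs $h$ allowed. We claim that, for small $\lambda$,
$$R_\infty(A,B;\Omega)<R_\infty(B,A;\Omega)\quad\text{for all }\Omega\in\mathcal S.\tag{14}$$
If the left side is negative, this follows from (5). Suppose it is nonnegative, and measure all scores in units of $c\lambda/2$.

The maximizing exchange on $(u,v)$ maps $(\sigma,\tau)$ to $(\sigma',\tau')=(\sigma+t,\tau+at)$ for some $t$. It does not increase $G_A$, so it stays in $\mathcal S$. Hence $|\sigma'|\le|\sigma|+o(1)$ and $|t|\le2|\sigma|+o(1)$. Since $\sigma'^2-\tau'^2\le2\sigma'(\Delta+bt)$, (11) and (13) give
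$$R_\infty(A,B;\Omega)\le2|\sigma\Delta|+4b\sigma^2-\ell+o(1)\le2|\tau\Delta|-0.6+o(1).\tag{15}$$
In particular, $|\tau\Delta|\ge0.3-o(1)>\Delta^2$, so $|\tau|>|\Delta|$.

Now exchange letters 1 and 2 on $(u',v)$ so that $\tau$ becomes
$$\tau''=-\operatorname{sgn}(\Delta)\,(|\tau|-|\Delta|).$$
The required transfer is $O(\sqrt\lambda)$, so (3) realizes it with multiples of the two letter indicators. With $t=\tau''-\tau$, we have $|t|\le2|\tau|$ and $\sigma''-\tau''=\Delta-bt$. Up to $o(1)$, the two terms defining the fragility of $B$ are
$$\tau^2-\tau''^2=2|\tau\Delta|-\Delta^2$$
and
$$\tau''^2+\ell-\sigma''^2=\ell-2\tau''(\Delta-bt)-(\Delta-bt)^2\ge2|\tau\Delta|+\ell-4\Delta^2-8b\tau^2.$$
By (13), both are at least $2|\tau\Delta|-0.2$. Comparing with (15) proves (14).

Fix such a small $\lambda$. By Dini's theorem, $R_N\to R_\infty$ uniformly. Hence, for all large $N$, the test returns $A$ on a fixed open neighborhood $\mathcal O$ of the compact set $\mathcal S$. The method of types gives
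$$E(\Phi_{\rm r}|P')\ge\min_{\Omega\notin\mathcal O}d(\Omega\|P'),\qquad P'\in\mathcal P_A.$$
The right side is lower semicontinuous in $P'$ and exceeds $\alpha\lambda/20$ at $P$. The bound (12) also persists near $P$, using the same $\Omega$. Dividing the two bounds proves the theorem. ∎

### C. Proof of Theorem 3 (Strict Improvement)

Let $P$ be regular with dominant alternative $B$, and let $s<1$ maximize $\psi_B$. Since $\psi_B(0)=0$, (10) shows that $s>0$.

#### 1) The Critical Tuple

**Lemma 2.** *The functional $\mathcal L_s$ has a unique minimizer $\Omega^*$, to which every minimizing sequence converges. It satisfies $\Gamma_B(\Omega^*)=0$ and $d(\Omega^*\|P)=\psi_B(s)=F_A(P)$. Its densities $\omega_v$ are positive almost everywhere, and*
$$\omega_v\propto p_v\,(\omega^B_v/\omega^A_v)^s,\tag{16}$$
*where $\omega^A_v$ and $\omega^B_v$ are the pooled densities.*

*Proof.* Each term on the right of (6) is convex. By Pinsker's inequality, the midpoint convexity gap of $d(\cdot\|P)$ between $\Omega$ and $\Omega'$ is at least $\frac18\sum_vw_v\|\Omega_v-\Omega'_v\|^2$. Minimizing sequences are therefore Cauchy, and lower semicontinuity proves the first assertion.

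The same argument gives a minimizer $\Omega^{(t)}$ of $\mathcal L_t$ for each $t<1$. Since $\Gamma_B$ is bounded, $\Omega^{(t)}\to\Omega^*$ as $t\to s$. Moreover,
$$0\ge\psi_B(t)-\psi_B(s)\ge(t-s)\,\Gamma_B(\Omega^{(t)}).$$
Letting $t\to s$ from both sides gives $\Gamma_B(\Omega^*)=0$. Hence $F_{A,B}\le d(\Omega^*\|P)=\psi_B(s)\le F_{A,B}$.

Suppose some $\omega_v$ vanished on a set of positive measure. Along $(1-t)\Omega^*+tP$, the function $d(\cdot\|P)$ would have slope $-\infty$ at $t=0$. The other terms of (6) are convex and finite on this segment, so minimality would fail.

Finally, perturb $\omega_v$ to $\omega_v(1+t\phi)$, where $\phi$ is bounded and $\Omega^*_v(\phi)=0$. All divergences involved are finite, so we may differentiate under the integral. It follows that $\log(\omega_v/p_v)+s\log(\omega^A_v/\omega^B_v)$ is constant, which is (16). ∎

#### 2) A Criterion for Strict Improvement

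For $(u,v)\in B\setminus A$, put $f_1=\log(\omega_u/\omega_v)$ and $f_2=\log(\omega^A_u/\omega^A_v)$.

**Lemma 3.** *If $1,f_1,f_2$ are linearly independent modulo null sets for some edge of $B\setminus A$, then $E(\Phi_{\rm r}|P)>F_A(P)$. If $\mathcal X$ is also finite, then $E(\Phi_{\rm ex}|P)=F_A(P)$.*

*Proof.* Let $\nu=\min\{\omega_u,\omega_v\}\mu$. Since $G_A$ and $G_B$ are finite, $f_1$ and $f_2$ are $\nu$-integrable. By independence, there is a function $\phi$ with $|\phi|\le1$ such that $\delta_0=\phi\nu$ satisfies
$$\delta_0(\mathcal X)=0,\qquad\int f_1\,d\delta_0>0>\int f_2\,d\delta_0.$$
Every small positive multiple of $\delta_0$ has the form of $\delta$ in (3): take $h_1$ proportional to $d\delta_0^+/d\Omega^*_u$ and $h_2=d\delta_0^-/d\Omega^*_v$.

Along $\delta=t\delta_0$, the derivatives of $G_B$ and $\Gamma_B$ at zero are $-c\int f_1\,d\delta_0<0$ and $-c\int f_2\,d\delta_0>0$. Thus some exchange of $\Omega^*$ strictly decreases $G_B$ and makes $\Gamma_B$ positive. By approximation in $L^1(\mu)$, its pair $h$ can be chosen in $\bigcup_N\mathcal H_N$. Consequently,
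$$\Omega^N\to\Omega^*\quad\Longrightarrow\quad\liminf_NR_N(B,A;\Omega^N)>0.\tag{17}$$
The opposite direction gives tuples arbitrarily near $\Omega^*$ with $\Gamma_B<0$. On a finite alphabet, (1) then proves the assertion about $\Phi_{\rm ex}$.

Suppose now that $E(\Phi_{\rm r}|P)=F_A(P)$, and take $T^N,\Omega^N$ from Lemma 1. For $C\notin\{A,B\}$, uniqueness of $B$ and (7) give $R_N(A,C;T^N)<0$ eventually. By (5), $A$ then has a smaller score than $C$ and would win a runoff against it. The finalists must therefore be $A$ and $B$. Since the test errs, (7) gives
$$\limsup_NR_N(B,A;\Omega^N)\le\limsup_NR_N(A,B;\Omega^N)\le0.\tag{18}$$

Suppose that $\Gamma_B(\Omega^N)\ge\epsilon>0$ infinitely often. For these $N$, some edge of $B\setminus A$ has score at least $\epsilon/K$. The exchange by the constant pair $(t,1)$ moves its endpoints a fraction $t$ toward their pooled distribution. By convexity, this reduces $G_B$ by at least $t\epsilon/K$. For a small fixed rational $t$, uniform continuity keeps $\Gamma_B\ge\epsilon/2$. This contradicts (18).

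Hence $\limsup\Gamma_B(\Omega^N)\le0$, so $\Omega^N$ is a minimizing sequence for $\mathcal L_s$. Lemma 2 gives $\Omega^N\to\Omega^*$, and (17) contradicts (18). ∎

To verify the criterion, we parametrize (16). The *blocks* of a $K$-match are its edges and its unmatched vertices. Let $i(v)$ and $j(v)$ be the blocks of $A$ and $B$ containing $v$. Put $\gamma=s/(1-s)$ and $x_i=p_i(\omega^A_i)^{-s}$.

By (16), there are constants $k_v>0$ with $w_v\omega_v=k_vx_{i(v)}n_{j(v)}^s$, where $n_j=\sum_{v\in j}w_v\omega_v$. Define
$$y_j=\sum_{v\in j}k_vx_{i(v)},\qquad z_i=\sum_{v\in i}k_vy_{j(v)}^\gamma.$$
Summing over a block of $B$ gives $n_j^{1-s}=y_j$. Therefore
$$\omega_v\propto x_{i(v)}y_{j(v)}^\gamma,\qquad\omega^A_i\propto x_iz_i,\qquad p_i\propto x_i^{1+s}z_i^s.\tag{19}$$
For an edge of $B\setminus A$ joining blocks 1 and 2 of $A$, the criterion thus fails only if
$$\big(\log(x_1/x_2),\ \log(z_1/z_2)\big)\ \text{lies almost surely on a line.}\tag{20}$$

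#### 3) Substitutions and Transpositions

Here two blocks of $A$ and two blocks of $B$ are involved. Let $k_{ij}$ be the constant of the vertex in $i\cap j$, or zero if there is none. At most one entry of the matrix $k$ is zero. With $t=\log(x_1/x_2)$, we have $\log(z_1/z_2)=g(t):=g_2(\gamma g_1(t))$, where
$$g_1(t)=\log\frac{k_{11}e^t+k_{21}}{k_{12}e^t+k_{22}},\qquad g_2(t)=\log\frac{k_{11}e^t+k_{12}}{k_{21}e^t+k_{22}}.$$

Suppose $\det k=0$. Then $y_1/y_2$ is constant, so the edges of $A\setminus B$ have zero score by (19). Since $\Gamma_B(\Omega^*)=0$, the edges of $B\setminus A$ do too. Then $x_1/x_2$ and $p_1/p_2$ are constant, contrary to $P\in\mathcal P_A$.

Hence $\det k\ne0$, and
$$|g_1'(t)|=\frac{|\det k|\,e^t}{(k_{11}e^t+k_{21})(k_{12}e^t+k_{22})}$$
satisfies $(\log|g_1'|)''<0$. The same holds for $g_2$. Both therefore have negative Schwarzian derivative
$$Sf=(\log|f'|)''-\tfrac12\big((\log|f'|)'\big)^2.$$
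The chain rule $S(f\circ\tilde f)=((Sf)\circ\tilde f)\,\tilde f'^2+S\tilde f$ gives $Sg<0$. Thus
$$\big(|g'|^{-1/2}\big)''=-\tfrac12|g'|^{-1/2}Sg>0.$$

Since $g'$ has constant sign, it takes each value at most twice. By Rolle's theorem, the graph of $g$ meets any line in at most three points. Under (20), the ratio $p_1/p_2\propto e^{(1+s)t+sg(t)}$ would therefore take at most three values. This proves part 1.

#### 4) General Alternatives

Some edge of $B\setminus A$ has an endpoint matched in $A$. Otherwise, the endpoints of the edges of $A\setminus B$ are unmatched in $B$, and these edges have zero score by (19). The edges of $B\setminus A$ then have zero score as well, and (16) gives $P_u=P_v$ on them, a contradiction.

Fix such an edge, and label its blocks so that block 1 is an edge of $A$.

If the edge lies on a 4-cycle of $A\triangle B$, then $B$ is a transposition. Otherwise $\Gamma_B=\Gamma_C+\Gamma_{C'}$, where $C$ flips this cycle and $C'$ makes the remaining changes. This would give $F_{A,B}\ge\min\{F_{A,C},F_{A,C'}\}$, contrary to uniqueness. Part 1 handles transpositions outside a null set.

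In all other cases, $z_1/z_2$ is proportional to
$$H=\frac{(x_1+c_1x_2)^\gamma+c_2(x_1+c_3x_0)^\gamma}{(x_1+c_1x_2)^\gamma+c_4(x_2+c_5x_3)^\gamma}.$$
Here $0$ and $3$ are the neighboring blocks, which differ from 1 and 2 but may coincide. The constants are positive, except that $c_3,c_4,c_5$ are zero when the corresponding vertex is absent. Condition (20) says that every letter satisfies one equation
$$\cos\vartheta\,\log(x_1/x_2)+\sin\vartheta\,\log H=c_6.\tag{21}$$
This equation has at most eight free parameters, namely $s,\vartheta,c_1,\dots,c_6$.

For no parameter value is (21) an identity in $x$. To see this, let $x_0,x_3\to0$. The resulting $H$ tends to $1+c_2$ as $x_1/x_2\to\infty$, and to a number in $(0,1]$ as $x_1/x_2\to0$. So $\log H$ is bounded and nonconstant.

Let $m=M_1+M_2-K$ be the number of blocks of $A$. Consider the real analytic set of parameters and positive arrays $x$ satisfying (21) at every letter. For fixed parameters, each letter contributes at most $m-1$ dimensions. The set therefore has dimension at most $8+(m-1)|\mathcal X|$.

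Each $x_i$ can be rescaled freely by adjusting the parameters. Normalizing every $x_i$ to sum to one thus leaves dimension at most
$$8+(m-1)|\mathcal X|-m<m(|\mathcal X|-1)=\dim\mathcal P_A.$$

Finally, $P$ is a smooth function of $s$ and the normalized $x$. Indeed, $\omega_v\propto x_{i(v)}(\omega^B_v)^s$ is the stationarity condition for
$$sG_B(\Omega)+\sum_vw_v\int\omega_v\big((1-s)\log\omega_v-\log x_{i(v)}\big),$$
where densities and integrals now refer to counting measure. This function has a positive definite Hessian and a unique interior minimizer. The implicit function theorem makes $\omega$ smooth in $(s,x)$, and $p_i\propto x_i(\omega^A_i)^s$.

The exceptional tuples therefore lie in finitely many smooth images of lower-dimensional analytic sets. They form a null set, which proves part 2. ∎

#### 5) Examples of Regular Tuples

Let $(u,v)\in A$, and let $u'$ be unmatched in the first database. Let $P_{u'}$ approach $P_u$ with all other distributions fixed, either among full-support distributions on a finite alphabet or among unit-variance Gaussians. The substitution $B$ has $F_{A,B}\le\alpha D(P_u\|P_{u'})\to0$. By (10), it is eventually the unique dominant alternative.

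Put $I=\{p_{u'}\le p_u/\sqrt b\}$ and $W=P_{u'}(\cdot|I)$. Eventually $P_{u'}(I)\ge\sqrt b$, so $bW\le P_u$. Taking $\Omega_{u'}=\Omega_v=W$ and $\Omega_u=(P_u-bW)/a$ in (6) gives
$$\psi_B(1)\le-\alpha\log P_{u'}(I).$$
On a finite alphabet, the right side is eventually zero. For Gaussians with mean gap $\epsilon$ it is $o(\epsilon^2)$, while the lower bound in (10) has order $\epsilon^2$. In both cases $\psi_B(1)<\psi_B(\frac12)$, so $P$ is regular.

If $K\ge2$ and $\alpha\ne\beta$, let two matched full-support distributions $Q,Q'$ on a finite alphabet approach each other. Their transposition becomes uniquely dominant in the same way. Assigning $(aQ-bQ')/(a-b)$ and $(aQ'-bQ)/(a-b)$ to its two new edges gives $\psi_B(1)=0$. Both finite-alphabet constructions persist under small perturbations within $\mathcal P_A$.

### D. Proof of Theorem 4 (Converse)

Choose an edge $(u',v')$ disjoint from $A$. Let $P^0$ be a full-support tuple whose only equalities are those on $A\cup\{(u',v')\}$. Let $\mathcal U$ be the intersection of $\mathcal P_A$ with a sufficiently small neighborhood of $P^0$.

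Fix $P\in\mathcal U$. If $C$ contains $(u',v')$, then (6) gives $F_{A,C}\ge\psi_C(1)\ge\varphi(P_{u'},P_{v'})$. Every other $F_{A,C}$ is bounded away from zero by (10), whereas $\varphi(P_{u'},P_{v'})\to0$ as $P\to P^0$. Hence
$$F_A(P)\ge\varphi(P_{u'},P_{v'}).\tag{22}$$

The problem (8) is strictly convex. For full-support $Q,Q'$, its minimizer is characterized by
$$U^2\propto QV,\qquad W^2\propto Q'V,\qquad V=aU+bW.\tag{23}$$
Let $(\Omega_{u'},\Omega_{v'})$ be the minimizer for $(P_{u'},P_{v'})$. Its GJS score is positive by (23), and tends to zero as $P\to P^0$.

Pick $(u,v)\in A$. By continuity, there is a pair $(\Omega_u,\Omega_v)$ near $(P_u,P_u)$ with this same score and with pooled distribution $P_u$. Set $\Omega=P$ elsewhere. Then
$$d(\Omega\|P)=\varphi(P_{u'},P_{v'})\le F_A(P).$$

Let $B$ be obtained from $A$ by replacing $(u,v)$ with $(u',v')$. Define
$$P'_u\propto\Omega_u^2/P_u,\qquad P'_v\propto\Omega_v^2/P_u,\qquad P'_{u'}=P'_{v'}=a\Omega_{u'}+b\Omega_{v'},$$
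with $P'=P$ elsewhere. Then $P'\in\mathcal P_B$, and $P'$ is close to $P^0$. By (23), and by (22) with the roles of $A$ and $B$ interchanged,
$$0<d(\Omega\|P')=\varphi(P'_u,P'_v)\le F_B(P').$$

For $t\in(0,1)$, the tuple $\Omega_t=(1-t)\Omega+tP'$ satisfies $d(\Omega_t\|P')<F_B(P')$ by convexity. Since $E(\Phi|P')\ge F_B(P')$, (1) forces $\mathbb P_{\Omega_t}\{\Phi=B\}>\frac12$ for all large $N$. A second application of (1) gives $E(\Phi|P)\le d(\Omega_t\|P)$. Letting $t\downarrow0$ yields $E(\Phi|P)\le F_A(P)$. ∎

## V. Conclusion

A runoff between the two best matchings takes polynomial time, never has a smaller mismatch exponent than exhaustive search on discrete sequences, and can improve on it by an arbitrarily large factor. It also extends the GJS exponent to continuous sequences, where it exceeds the existing MMD guarantees.

Our results are asymptotic and concern fixed-length tests with a known number of matches. Theorem 3 does not quantify its gain, and we do not claim that the runoff test is itself unimprovable. Finding a polynomial-time test whose exponent cannot be uniformly improved remains open, as does an extension to an unknown number of matches.
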